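# Global Optimality of a Common Transmission Probability in Deadline-Constrained Slotted ALOHA with Multiple-Packet Reception

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study slotted ALOHA with $N$ saturated users, no retransmissions, and a delivery deadline of $D$ slots. Zhang, Lo, Shu and Li proved that, on the $M$-user multiple-packet reception (MPR) channel, the successful delivery probability (SDP) has a unique maximizer when all users must share one transmission probability. We give each user its own fixed probability, and we admit every symmetric MPR channel whose decoding probability is a nonconstant, nonincreasing function of the number of interferers. If $D\ge4$, or if $D=3$ and $N\ge5$, we prove that every maximizer of the average SDP over $[0,1]^N$ has equal entries. This range is sharp: for every other pair $(N,D)$ the statement fails on the collision channel. Within the range, the maximizer is unique and is found by a fixed-point iteration whenever the channel satisfies a regularity condition, which holds for all log-concave decoding probabilities. For the $M$-user MPR channel, we solve the $N$-dimensional problem for all $1\le M<N$ and $D\ge1$.

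## 1 Introduction

### 1.1 Motivation

Random access protocols descended from ALOHA [1] often carry short messages that lose their value after a deadline. The natural measure of reliability is then the *successful delivery probability* (SDP), the chance that a packet is decoded within $D$ slots of reaching the head of its queue.

Zhang, Lo, Shu and Li [2] optimized the SDP on the $M$-user multiple-packet reception (MPR) channel. This channel decodes all packets of a slot if there are at most $M$, and none otherwise. Assuming that the $N$ users share one transmission probability, they proved that its best value is unique [2, Theorem 4] and is the limit of a fixed-point iteration [2, Theorem 5].

Their theorem concerns only the diagonal of the cube $[0,1]^N$ of possible settings, and this restriction can matter. If $M$ users always transmit and the rest stay silent, the average SDP is $M/N$. For $D=1$ this beats every common probability. Moreover, receivers subject to fading or capture do not obey a hard threshold $M$. We therefore ask when the optimum on the diagonal is optimal over the whole cube, and whether the answer depends on the channel.

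### 1.2 Contribution

We keep the traffic model of [2] and consider the *monotone* symmetric MPR channels defined in Section 2. The results are the following.

- If $D\ge4$, or if $D=3$ and $N\ge5$, then on every monotone channel all maximizers of the average SDP lie on the diagonal (Theorem 5). No other pair $(N,D)$ has this property (Corollary 9).
- The uniqueness and convergence theorems of [2] extend to a class of *regular* channels, which includes the log-concave ones, provided that $D\ge2$ or that $N$ simultaneous packets are never decoded (Theorem 6). For regular channels and $(N,D)$ in the above range, one vector is the unique maximizer of the total utility for every concave, strictly increasing utility of the SDP (Corollary 7).
- On the $M$-user MPR channel, for all $1\le M<N$ and $D\ge1$, the maximum average SDP is the larger of $M/N$ and the optimum found in [2]. For $D\ge2$ we determine all maximizers (Theorem 8).

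### 1.3 Related work

The symmetric MPR model is due to Ghez, Verdú and Schwartz [3]. Under a common transmission probability, Bae [4] maximized the SDP for single-packet reception (SPR). Bae, Choi and Alfa [5] treated $D=1$ on the $M$-user channel, subject to a technical hypothesis. The closest result to ours is [2], which removed that hypothesis and covered every deadline. Deng et al. [6] later analyzed ALOHA with deadlines under frame-synchronized traffic, with a probability shared by the active users.

User-dependent probabilities have mostly been studied for throughput, which is the case $D=1$. Nguyen et al. [7] showed that the sum throughput of a single-destination network is maximized by probabilities in $\{0,1\}$. On the collision channel, equal probabilities maximize the sum of the logarithms of the rates (see, e.g., [8]), and Xie and Weber [9] determined the tradeoff between throughput and fairness. Our results show that, for the SDP, this tradeoff disappears once $D\ge4$. We know of no earlier solution of the SDP problem over the whole cube for $D>1$.

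Three tools are borrowed. Lemma 1 varies two probabilities at a time, as in Hoeffding's work on sums of Bernoulli variables [10], although our objective, unlike his, is not affine in each probability. Theorem 6 uses the iteration of [2], together with the monotonicity rule for ratios of power series of Biernacki and Krzyż [11]. All the proofs we need are included.

Section 2 fixes the model. Section 3 treats general channels, and Section 4 treats the $M$-user channel and proves sharpness. Section 5 gives examples and Section 6 concludes. One inequality is proved in the Appendix.

## 2 System model

We make the following assumptions. Items 2 and 3 are more general than their counterparts in [2].

1. A slotted channel is shared by $N\ge2$ users whose queues are never empty. A packet takes one slot.
2. A packet sent together with exactly $j$ others is decoded with probability $s_j$. The channel is *monotone*, meaning that
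$$1\ge s_0\ge s_1\ge\dots\ge s_{N-1}\ge0,\qquad s_0>s_{N-1}.$$
3. User $i$ transmits in each slot with a fixed probability $\tau_i\in[0,1]$. The decisions are independent across users and slots.
4. A packet is sent at most once, and there are no acknowledgements.
5. A packet expires $D\ge1$ slots after it reaches the head of its queue.

The $M$-user MPR channel, $1\le M<N$, has $s_j=1$ for $j<M$ and $s_j=0$ otherwise. The case $M=1$ is the SPR, or collision, channel.

## 3 Optimal Transmission Probabilities

Put $a(t):=1-(1-t)^D$, and let $Y_i$ be the number of users other than $i$ that transmit in a given slot. The SDP of user $i$ and the total SDP are
$$
S_i(\boldsymbol\tau)=a(\tau_i)\,\mathbb E[s_{Y_i}],\qquad W(\boldsymbol\tau):=\sum_{i=1}^N S_i(\boldsymbol\tau).
$$
A vector is *optimal* if it maximizes $W$, or equivalently the average SDP $W/N$, over $[0,1]^N$. Optimal vectors exist by compactness. Their value satisfies $W^{max}\ge W(1,0,\dots,0)=s_0>0$. User $i$ is *active* if $\tau_i>0$.

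Write $\Delta_m:=s_{m-1}-s_m\ge0$. For $0\le n\le N-1$, let
$$
F_n(t):=\sum_{j=0}^n s_j\binom nj t^j(1-t)^{n-j}.
$$
This function is nonincreasing on $[0,1]$, because
$$
-F_n'(t)=\sum_{m=1}^n\Delta_m\,m\binom nm t^{m-1}(1-t)^{n-m}. \tag{1}
$$
If $k$ users have probability $t$ and the others are silent, then $W=k\,a(t)F_{k-1}(t)$. In particular, the SDP under a common probability and its maximum are
$$
P_D(t):=a(t)F_{N-1}(t),\qquad \mathcal P_D^{max}:=\max_{t\in[0,1]}P_D(t).
$$

*Remark 1:* On the $M$-user MPR channel, $P_D$ is the function maximized in [2].

We first show that the active users of an optimal vector all behave alike.

**Lemma 1.** *If $D\ge2$, all nonzero entries of an optimal vector are equal.*

*Proof.* Suppose that an optimal vector has $\tau_1>\tau_2>0$. Put $u=1-\tau_1$ and $v=1-\tau_2$, so that $0\le u<v<1$. Let $Z$ count the transmitters among users $3,\dots,N$, and let $Z_l$ be the same count with user $l$ omitted. Define
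$$
G=\mathbb E[s_{Z+1}],\qquad p=\mathbb E[\Delta_{Z+1}],\qquad \kappa_j=\sum_{l\ge3}a(\tau_l)\,\mathbb E[s_{Z_l+j}]\quad(j=0,1,2).
$$
Also put $\beta_1=\kappa_0-\kappa_1$ and $\beta_2=\kappa_1-\kappa_2$. All these numbers are nonnegative and do not depend on $(u,v)$. Conditioning on the actions of users 1 and 2 gives
$$
W=(1-u^D)(G+pv)+(1-v^D)(G+pu)+\kappa_1+\beta_1uv-\beta_2(1-u)(1-v). \tag{2}
$$
With subscripts denoting partial derivatives,
$$
W_u=-Du^{D-1}(G+pv)+p(1-v^D)+\beta_1v+\beta_2(1-v), \tag{3}
$$
and $W_v$ is obtained by exchanging $u$ and $v$. Optimality requires $W_u\le0=W_v$.

We claim that $p>0$. Assume $p=0$. Since $p\ge\tau_l\,\mathbb E[\Delta_{Z_l+2}]$ for every $l\ge3$, we get
$$
\beta_2=\sum_{l\ge3}a(\tau_l)\,\mathbb E[\Delta_{Z_l+2}]=0.
$$
Hence
$$
0\ge W_u-W_v=DG(v^{D-1}-u^{D-1})+\beta_1(v-u),
$$
which forces $G=\beta_1=0$. Then $\mathbb E[s_Z]=G+p=0$, and $Z\le Z_l+1$ gives $\kappa_1=0$. Now (2) yields $W=0$, which contradicts $W^{max}>0$.

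As $p>0$, equation (3) would give $W_u>0$ if $u=0$. So $0<u<v<1$ and $W_u=W_v=0$. Let $h(z)=z^{D-2}(G+pz)$. Differentiating again,
$$
W_{uu}W_{vv}=D^2(D-1)^2h(u)h(v),\qquad W_{uv}=\beta_1-\beta_2-Dp(u^{D-1}+v^{D-1}).
$$
The terms in $\beta_1$ and $\beta_2$ cancel in the combination
$$
\begin{aligned}
W_u-W_v-(v-u)W_{uv}&=DG(v^{D-1}-u^{D-1})+(D-1)p(v^D-u^D)\\
&=D(D-1)\int_u^v h(z)\,dz.
\end{aligned}
$$
Since $h$ is convex, it follows that
$$
\frac{-W_{uv}}{D(D-1)}=\frac1{v-u}\int_u^v h(z)\,dz\ \ge\ h\Big(\frac{u+v}2\Big)\ >\ \sqrt{h(u)h(v)}.
$$
The last step applies the arithmetic–geometric mean inequality to each linear factor of $h$, and it is strict for the factor $G+pz$. Thus $W_{uv}^2>W_{uu}W_{vv}$. So $(u,v)$ is a saddle point, contrary to optimality. ∎

It remains to exclude silent users. First-order conditions alone cannot do this, since on the $M$-user channel a vector with $M$ ones and $N-M$ zeros satisfies them. The next lemma handles large transmission probabilities by a global comparison. It assumes that
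$$
D\ge4,\qquad\text{or}\qquad D=3\ \text{ and }\ N\ge5. \tag{4}
$$

**Lemma 2.** *Assume (4). If an optimal vector has $k<N$ active users, each with probability $\tau=1-u$, then*
$$
k\ge2\qquad\text{and}\qquad u>\frac1{2\sqrt{k+1}-1}. \tag{5}
$$

*Proof.* We have $k\ge1$ because $W^{max}>0$. Put
$$
v=\frac1{\sqrt{k+1}},\qquad t=1-v,\qquad u_0=\frac v{2-v},\qquad \tau_0=1-u_0.
$$
Then $u_0$ is the bound in (5), and $\tau_0/u_0=2t/v$. Suppose that $u\le u_0$.

Let $X'\sim\mathrm{Bin}(k,t)$ and $X_0\sim\mathrm{Bin}(k-1,\tau_0)$. For $0\le j\le k-1$, the ratio $\mathbb P(X'=j)/\mathbb P(X_0=j)$ is a constant multiple of $2^{-j}/(k-j)$, which is nonincreasing in $j$. So $X'$ conditioned on $X'\le k-1$ is stochastically no larger than $X_0$. As $s_j$ is nonnegative and nonincreasing,
$$
F_k(t)\ge(1-t^k)F_{k-1}(\tau_0)\ge(1-t^k)F_{k-1}(\tau).
$$
Consequently, $k+1$ users with probability $t$ achieve a total SDP of at least $c\,F_{k-1}(\tau)$, where
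$$
c=(k+1)(1-v^D)(1-t^k).
$$
Since $0<W^{max}\le kF_{k-1}(\tau)$, we reach a contradiction whenever $c>k$.

*Case 1: $k\ge3$.* We claim that $t^{k-1}\le1/(k+1)$. Equality holds for $k=3$. For $k\ge4$, put $x=\sqrt{k+1}\ge\sqrt5$, so that $2x^2+3x\ge16$. Using this and $-\ln(1-v)\ge2v/(2-v)$, we get
$$
-(k-1)\ln t\ge\frac{2(x^2-2)}{2x-1}\ge\frac{3x}4>\frac{2x}e\ge2\ln x=\ln(k+1),
$$
which proves the claim. Since $D\ge3$ and $(k+1)(1-v^3)=k+t$,
$$
c\ge(k+t)\Big(1-\frac t{k+1}\Big)>k.
$$

*Case 2: $k\le2$ and $D\ge4$.* For $k=1$ we have $c\ge3/(2\sqrt2)>1$. For $k=2$ we have $t<1/2$, so $c\ge\frac83(1-t^2)>2$.

*Case 3: $k\le2$, $D=3$ and $N\ge5$.* Here we use other competitors. If $k=1$, then $W^{max}\le s_0$, while five users with probability $1/6$ achieve at least
$$
5\cdot\frac{91}{216}\cdot\frac{625}{1296}\,s_0=\frac{284375}{279936}\,s_0>s_0.
$$
If $k=2$, then $u\le u_0<0.41$, so $W^{max}\le2(s_1+u\Delta_1)\le2s_1+0.82\Delta_1$. Four users with probability $1/3$ achieve at least
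$$
4\cdot\frac{19}{27}\Big(\frac8{27}s_0+\frac{12}{27}s_1\Big)=\frac{1520}{729}s_1+\frac{608}{729}\Delta_1.
$$
This is strictly larger, because $s_1+\Delta_1=s_0>0$.

Every case is contradictory, so $u>u_0$. Finally, if $k=1$, then $W=a(\tau)s_0$ is maximal only at $u=0$. Hence $k\ge2$. ∎

For the remaining values of $\tau$ we use first-order conditions. Given $k$ and $\tau=1-u\in(0,1)$, define
$$
I_m:=\int_\tau^1\Big(\frac t\tau\Big)^{m-1}\Big(\frac{1-t}u\Big)^{k-m}dt,\qquad 1\le m\le k.
$$
For a probability vector $(w_1,\dots,w_k)$, put
$$
\mu:=\sum_{m=1}^k m\,w_m,\qquad I:=\sum_{m=1}^k w_mI_m. \tag{6}
$$

**Lemma 3.** *Suppose that an optimal vector has $k$ active users, $2\le k<N$, each with probability $\tau=1-u\in(0,1)$. Then $B:=-F_k'(\tau)$ is positive, and the probability vector*
$$
w_m=\frac1B\,\Delta_m\,m\binom km\tau^{m-1}u^{k-m}
$$
*satisfies*
$$
I\le\frac{a(\tau)}D,\qquad k-\mu\le ku^D+\varepsilon,\qquad\text{where }\ \varepsilon:=\frac{D\tau u^D}{a(\tau)}. \tag{7}
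$$

*Proof.* Let $X\sim\mathrm{Bin}(k-1,\tau)$. By (1), $\mathbb E[\Delta_{X+1}]=B/k$. If one silent user starts to transmit with probability $y$, the total SDP therefore becomes
$$
k\,a(\tau)\Big(F_{k-1}(\tau)-\frac{yB}k\Big)+a(y)F_k(\tau).
$$
Its derivative at $y=0$ cannot be positive, so
$$
DF_k(\tau)\le a(\tau)B. \tag{8}
$$
Since $F_k(\tau)\ge s_0u^k>0$, we get $B>0$. The $w_m$ sum to one by (1). Integrating (1) gives $BI=F_k(\tau)-F_k(1)\le F_k(\tau)$. With (8), this proves the first inequality in (7).

Next, $\tau$ is an interior maximizer of $a(t)F_{k-1}(t)$, so
$$
Du^{D-1}F_{k-1}(\tau)=-a(\tau)F_{k-1}'(\tau). \tag{9}
$$
Conditioning on one interferer gives $kF_{k-1}(\tau)=kF_k(\tau)+\tau B$. From (1) and $k\binom{k-1}m=(k-m)\binom km$ we get $-kuF_{k-1}'(\tau)=(k-\mu)B$. Multiplying (9) by $ku$ thus yields
$$
Du^D\big(kF_k(\tau)+\tau B\big)=a(\tau)(k-\mu)B.
$$
Divide by $a(\tau)B$ and apply (8) to obtain the second inequality. ∎

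The channel now enters only through the weights $w_m$. The following inequality, proved in the Appendix, holds for all weights.

**Lemma 4.** *Let the integer $k$ and the number $u\in(0,1)$ satisfy (5), and put $\omega=1+u+u^2$. For every probability vector $(w_1,\dots,w_k)$, the quantities in (6) satisfy*
$$
k-\mu\le u^3\Big(k+\frac3\omega\Big)\quad\Longrightarrow\quad I>\frac{1-u^3}3.
$$

These lemmas combine to give the main result.

**Theorem 5.** *Let $D\ge4$ and $N\ge2$, or let $D=3$ and $N\ge5$. On every monotone channel,*
$$
\frac1N\sum_{i=1}^N S_i(\boldsymbol\tau)\le\mathcal P_D^{max}\qquad\text{for all }\boldsymbol\tau\in[0,1]^N.
$$
*Equality holds if and only if $\tau_1=\dots=\tau_N$ and this common value maximizes $P_D$.*

*Proof.* By Lemma 1, an optimal vector has $k$ active users with a single probability $\tau=1-u>0$. It suffices to prove $k=N$.

Suppose $k<N$. Lemma 2 gives (5). In particular $\tau<1$, and Lemma 3 gives (7). Since $D\ge3$,
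$$
\frac{a(\tau)}D=\frac\tau D\sum_{j=0}^{D-1}u^j\le\frac{\tau\omega}3=\frac{1-u^3}3,\qquad
\varepsilon=\Big(\frac1D\sum_{j=1}^D u^{-j}\Big)^{-1}\le\frac{3u^3}\omega.
$$
So (7) implies both $k-\mu\le u^3(k+3/\omega)$ and $I\le(1-u^3)/3$. This contradicts Lemma 4. ∎

We next identify the common value. Call a monotone channel *regular* if
$$
j\Big(\frac{s_{j-1}}{s_j}-1\Big)\ \text{ is nondecreasing on }\ \{j\ge1:s_j>0\}.
$$

*Remark 2:* Regularity holds when the sequence $(s_j)$ is log-concave, since $s_{j-1}/s_j$ is then nondecreasing and at least 1. This covers the $M$-user MPR channel and the geometric law $s_j=s_0\rho^j$, $0<\rho<1$. It also holds for perfect capture, $s_j=1/(j+1)$, which is not log-concave for $N\ge3$.

Write $b_j(t)=\binom{N-1}jt^j(1-t)^{N-1-j}$. Extending the notation of [2], set
$$
H_1(t):=\frac{\sum_j j\,s_jb_j(t)}{\sum_j s_jb_j(t)},\qquad H_2(t):=t\Big(N+D-1-\frac D{a(t)}\Big),
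$$
and consider the iteration
$$
x_{n+1}=g(x_n),\qquad g(x):=x\,\frac{H_1(x)+1}{H_2(x)+1}. \tag{10}
$$

**Theorem 6.** *Let the channel be regular, and let $D\ge2$ or $s_{N-1}=0$. Then $P_D'$ has exactly one zero $\tau_D^{opt}$ in $(0,1)$, and this is the only maximizer of $P_D$ on $[0,1]$. The iteration (10) converges monotonically to $\tau_D^{opt}$ from every $x_0\in(0,1)$.*

*Proof.* We use the following form of the ratio rule [11]. If $c_is_j\le c_js_i$ for all $i<j$, then
$$
R_c(t):=\frac{\sum_j c_jb_j(t)}{\sum_j s_jb_j(t)}
$$
is nondecreasing on $(0,1)$, and it is strictly increasing if one of the inequalities is strict. Indeed, $R_c$ is a ratio of polynomials in $z=t/(1-t)$, and its derivative in $z$ has numerator
$$
\sum_{i<j}(j-i)(c_js_i-c_is_j)\binom{N-1}i\binom{N-1}jz^{i+j-1}.
$$

Take $c_0=0$ and $c_j=j\Delta_j$. Regularity gives the required inequalities, and the one with $i=0$ is strict whenever $\Delta_j>0$. By (1),
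$$
\frac{tP_D'(t)}{P_D(t)}=\frac D{\sum_{j=0}^{D-1}(1-t)^{-j}}-R_c(t).
$$
The right side is strictly decreasing and tends to 1 as $t\to0$.

It is also negative near $t=1$. If $D\ge2$, its first term tends to 0, while $R_c$ is positive and increasing. If $s_{N-1}=0$, let $j$ be the first index with $s_j=0$. Then $c_j>0$, so the numerator of $R_c$ has higher degree in $z$ than the denominator, and $R_c\to\infty$. Hence $P_D'$ has a single zero in $(0,1)$, where it changes from positive to negative.

For the iteration, the ratio rule with $c_j=js_j$ shows that $H_1$ is nondecreasing. Also $0\le H_1<N-1$. The function $K(x):=(H_2(x)+1)/x$ satisfies $K(1)=N$ and
$$
K'(x)=\frac{D^2(1-x)^{D-1}}{a(x)^2}-\frac1{x^2}\le0,
$$
because $a(x)/x=\sum_{j=0}^{D-1}(1-x)^j\ge D(1-x)^{(D-1)/2}$. Thus $g=(H_1+1)/K$ is a continuous nondecreasing map of $(0,1)$ into itself. Logarithmic differentiation of $P_D$ gives
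$$
g(x)-x=\frac{H_1(x)-H_2(x)}{K(x)}=\frac{x(1-x)P_D'(x)}{K(x)P_D(x)}.
$$
It follows that $g(x)$ always lies between $x$ and $\tau_D^{opt}$. The iterates therefore converge monotonically to a fixed point in $(0,1)$, and the only such point is $\tau_D^{opt}$. ∎

*Remark 3:* The $M$-user MPR channel is regular and has $s_{N-1}=0$. Hence Theorem 6 contains Theorems 4 and 5 of [2].

**Corollary 7.** *Assume (4) and let the channel be regular. Let $U$ be concave and strictly increasing on $[0,1]$, with $U(0)=-\infty$ allowed. Then $(\tau_D^{opt},\dots,\tau_D^{opt})$ is the unique maximizer of $\sum_iU(S_i(\boldsymbol\tau))$ over $[0,1]^N$. In particular, it is the unique optimal vector.*

*Proof.* Jensen's inequality and Theorem 5 give
$$
\sum_iU(S_i)\le N\,U(W/N)\le N\,U(\mathcal P_D^{max}).
$$
Both inequalities are equalities at the stated vector. By Theorems 5 and 6, the second is strict everywhere else. ∎

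## 4 The $M$-user MPR Channel

For the channel of [2], the short deadlines can be settled too. Call a vector with $M$ ones and $N-M$ zeros a *reservation*. Its total SDP is $M$.

**Theorem 8.** *On the $M$-user MPR channel, for all $1\le M<N$ and $D\ge1$,*
$$
W^{max}=\max\{M,\ N\mathcal P_D^{max}\}.
$$
*For $D\ge2$, the optimal vectors are exactly the following: $(\tau_D^{opt},\dots,\tau_D^{opt})$ if $N\mathcal P_D^{max}\ge M$, and the reservations if $N\mathcal P_D^{max}\le M$.*

*Proof.* Both values are achievable. For $D=1$, $W$ is the expected number of packets decoded in a slot, so $W\le M$ and the formula follows.

Let $D\ge2$. By Lemma 1, an optimal vector has $k$ active users with a single probability $\tau=1-u$. If $k\le M$, then $W=k\,a(\tau)$, which reaches $M$ only for a reservation. If $k=N$, then $\tau=\tau_D^{opt}$ by Theorem 6.

Suppose $M<k<N$. Since $W>0$, we have $\tau<1$, and Lemma 3 applies. Only $\Delta_M$ is nonzero, so $\mu=M$, and (7) becomes
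$$
k\,a(\tau)\le M+\varepsilon. \tag{11}
$$
Let $X\sim\mathrm{Bin}(k-1,\tau)$. Then $F_{k-1}(\tau)=\mathbb P(X<M)$, and $-F_{k-1}'(\tau)=M\,\mathbb P(X=M)/\tau$ by (1). So (9) reads $\mathbb P(X=M)=\varepsilon F_{k-1}(\tau)/(Mu)$. Therefore
$$
1\ge\mathbb P(X\le M)=F_{k-1}(\tau)\Big(1+\frac\varepsilon{Mu}\Big)>F_{k-1}(\tau)\,\frac{M+\varepsilon}M.
$$
Together with (11), this gives $W=k\,a(\tau)F_{k-1}(\tau)<M$, so the vector is not optimal. ∎

*Remark 4:* Fix $M$ and $D\ge2$, and suppose that the common vector is optimal for some $N>M$. Then the common vector is the only optimal one for every population $N'>N$. To see this, pad the $N$-user optimum with zeros. The result has total SDP at least $M$, and by Theorem 8 it is not optimal for $N'$ users. Hence $W^{max}>M$ for $N'$ users.

**Corollary 9.** *If (4) fails, then $(1,0,\dots,0)$ is optimal on the SPR channel. Thus (4) is necessary and sufficient for all optimal vectors on all monotone channels to have equal entries.*

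*Proof.* On the SPR channel, $P_D(1-u)=(1-u^D)u^{N-1}$. As found in [4], this is largest at $u^D=(N-1)/(N+D-1)$. Hence
$$
N\mathcal P_D^{max}=\frac{ND}{N+D-1}\Big(\frac{N-1}{N+D-1}\Big)^{(N-1)/D}. \tag{12}
$$
By Theorem 8, it suffices to show that (12) is at most 1.

For $D=1$ it equals $(1-1/N)^{N-1}$. For $D=2$ and $N=2$ it equals $4/(3\sqrt3)$. For $D=2$ and $N\ge3$, Bernoulli's inequality gives $(1+\frac2{N-1})^{(N-1)/2}\ge2$, so (12) is at most $N/(N+1)$. For $D=3$ and $N=2,3,4$, the cube of (12) equals $27/32$, $2916/3125$ and $1$, respectively. ∎

## 5 Numerical Examples

### 5.1 The threshold on the SPR channel

Table 1 evaluates (12). By Theorem 8, the common vector is optimal exactly when the entry is at least 1. The entry for $N=4$, $D=3$ is an exact tie with the reservations.

| | $N=2$ | $N=3$ | $N=4$ | $N=5$ |
|---|---|---|---|---|
| $D=2$ | 0.770 | 0.750 | 0.744 | 0.741 |
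| $D=3$ | 0.945 | 0.977 | 1 | 1.016 |
| $D=4$ | 1.070 | 1.155 | 1.211 | 1.250 |

*Table 1. The value $N\mathcal P_D^{max}$ for $M=1$.*

### 5.2 The assumptions on the channel

Monotonicity cannot be dropped from Theorem 5. Take $N=3$ and $(s_0,s_1,s_2)=(0,1,0)$. For every $D$, the vector $(1,1,0)$ has total SDP 2, while a common probability $t$ gives at most $6t(1-t)\le3/2$.

Regularity cannot be dropped from Theorem 6. Take $N=2D+1$, $s_0=1$, and $s_j=1/5$ for $j\ge1$. With $y=(1-t)^D$,
$$
P_D(t)=\frac{(1-y)(1+4y^2)}5=\frac{1-y(1-2y)^2}5.
$$
This has two maximizers, $t=1$ and $t=1-2^{-1/D}$.

## 6 Conclusion

We have determined the pairs $(N,D)$ for which, on every monotone symmetric MPR channel, only a common transmission probability can maximize the average SDP. They are those with $D\ge4$, and those with $D=3$ and $N\ge5$. For these pairs the common probability assumed in [2] loses nothing, and on regular channels the optimum is unique over the whole cube. On the $M$-user channel, its only competitor at shorter deadlines is to reserve the channel for $M$ users.

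These results concern fixed transmission probabilities and a single transmission per packet. We do not know whether a similar threshold holds when packets may be repeated.

## Appendix

*Proof of Lemma 4.* Put $\tau=1-u$ and $n=k-\mu$. We first establish three bounds:
$$
I\ge\frac uk\Big(1+\frac{(\mu-1)u}{k\tau}\Big), \tag{13}
$$
$$
I\ge u-\frac nk, \tag{14}
$$
$$
\ln I\ge\ln u+\frac{(k-1)u}2-\Big(1+\frac u2\Big)n. \tag{15}
$$
The right sides are affine in $\mu$, and the logarithm is concave. So it suffices to prove each bound with $I=I_m$ and $\mu=m$, for an integer $1\le m\le k$. Substituting $t=\tau+ux$ gives
$$
I_m=u\int_0^1\Big(1+\frac{ux}\tau\Big)^{m-1}(1-x)^{k-m}\,dx. \tag{16}
$$

For (13), Bernoulli's inequality in (16) gives
$$
I_m\ge\frac u{k-m+1}\Big(1+\frac{(m-1)u}{(k-m+2)\tau}\Big).
$$
This is (13) when $m=1$. When $m\ge2$ it implies (13), since $k-m+2\le k$.

For (14), put $c=(k-m)/(k-1)$, so that the claim reads $I_m\ge u-c+c/k$. If $c\ge u$, this follows from $I_m\ge u/k$. Let $c<u$. The integrand in the definition of $I_m$ equals 1 at $\tau$ and is nondecreasing on $[\tau,1-c]$, so this interval contributes at least $u-c$. If $c>0$, the integrand is at least $((1-t)/c)^{k-m}$ on $[1-c,1]$, which contributes at least $c/(k-m+1)\ge c/k$.

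For (15), apply Jensen's inequality to (16). Concavity of the logarithm gives $\ln(1+ux/\tau)\ge x\ln(1/\tau)\ge xu$, and $\int_0^1\ln(1-x)\,dx=-1$. Hence
$$
\ln I_m\ge\ln u+\frac{(m-1)u}2-(k-m),
$$
which is (15).

Now suppose, for a contradiction, that
$$
n\le u^3\Big(k+\frac3\omega\Big)\qquad\text{and}\qquad I\le\frac{1-u^3}3=\frac{\tau\omega}3. \tag{17}
$$

*Case 1: $u\ge3/5$.* By (13), $I\ge u/k$. So (17) gives $1/k\le\tau\omega/(3u)$, and then $n/k\le u^3+u^2\tau=u^2$. Hence
$$
\frac{\mu-1}k=1-\frac nk-\frac1k\ge\tau\Big(1+u-\frac\omega{3u}\Big).
$$
Inserting this in (13) gives $I\ge2u\omega/(3k)$, so (17) improves the bound on $k$ to $1/k\le\tau/(2u)$. As $\omega\ge3u$, we now have $n/k\le u^3+u\tau/2$. By (14),
$$
\frac{\tau\omega}3\ge I\ge\tau\Big(\frac u2+u^2\Big).
$$
This says that $2u^2+u/2\le1$, which is false for $u\ge3/5$.

For the other two cases, let $u<3/5$ and put $b=\frac12-(1+\frac u2)u^2$, which is positive. The inequality $(1+\frac u2)(2+\frac3\omega)\le5$ holds, being equivalent to $\omega\le\frac32+3u$. Combining it with (15), (17) and $-\ln(1-u^3)\ge u^3$, we obtain
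$$
0\ge\ln\frac{3I}{1-u^3}\ge\ln(3u)+\frac u2-4u^3+(k-2)ub. \tag{18}
$$

*Case 2: $1/3\le u<3/5$.* The last term of (18) is nonnegative. The function $\ln(3u)+u/2-4u^3$ is concave. Its values at $1/3$ and $3/5$ are $1/54$ and $\ln1.8-0.564>0.02$. It is therefore positive on the whole interval, which contradicts (18).

*Case 3: $u<1/3$.* Condition (5) gives $k+1>(1+u)^2/(4u^2)$. Thus
$$
(k-2)u>\frac1{4u}+\frac12-\frac{11u}4>0,\qquad b\ge\frac12-\frac{7u^2}6>0.
$$
The right side of (18) is then at least
$$
\ln(3u)+\frac1{8u}+\frac14-\frac{7u}6-\frac{7u^2}{12}-\frac{19u^3}{24}.
$$
Since $u<1/3$ and $\frac76+\frac7{36}+\frac{19}{216}<\frac32$, this is at least
$$
f(u):=\ln(3u)+\frac1{8u}+\frac14-\frac{3u}2.
$$
Finally, $f'(u)=(6u-1)(1-2u)/(8u^2)$. So the minimum of $f$ on $(0,1/3)$ is $f(1/6)=\frac34-\ln2>0$, which again contradicts (18). ∎
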